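\documentclass[preprint,3p,a4paper,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\cen}{\mc{C}^{\textnormal{cen}}}
\newcommand{\dec}{\mc{C}^{\textnormal{dec}}}

\begin{document}
\begin{frontmatter}
\title{Coalitional predictive control: arbitrary cost rankings and the limits of partition selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how well a partition of $M$ subsystems can be chosen for
the coalitional predictive controller of Baldivieso-Monasterios and
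Trodden. We first show that any assignment of numbers greater than one to
the non-centralized partitions occurs, exactly, as the ratio of
closed-loop cost to optimal cost, with arbitrarily small constraint
tightening. The construction uses active input constraints and one
subsystem whose order is proportional to the number of partitions. We
then charge a fixed price for each pair of subsystems that share a
coalition. When centralized control has the least regulation cost, taking
the better of the centralized and decentralized partitions is optimal
within a factor $M(M-1)/2$. We prove that no polynomial-time algorithm
guarantees a factor $M^{2-\varepsilon}$ unless $\mathrm{P}=\mathrm{NP}$,
and that the order $M^2$ is best possible unless
$\mathrm{FPT}=\mathrm{W}[1]$. These two bounds hold for subsystems of
order at most six, with inactive constraints.
\end{abstract}
\end{frontmatter}

\section{Introduction}

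In coalitional control, the controllers of coupled subsystems are merged
where the gain in performance justifies the communication and computation
\citep{FMC17}. Every such scheme needs a rule for deciding which
controllers to merge. Proposals for model predictive control (MPC) include
optimizing an open-loop index \citep{MS03}, bargaining \citep{FDM18} and,
recently, minimizing a bound on the predicted loss against centralized
control \citep{DHC26}; see \citet{RLD25} for a survey.

\citet{BT21} combine a tube-based controller for each coalition with a
consensus game that moves along chains of the partition lattice. Their
analysis, like that of \citet{BTC19}, relates feasibility to the
refinement order. For performance they report an anomaly: in a four-mass
example, refining a partition can lower the closed-loop cost, by less than
one percent. They leave the relation between partition and cost open. Two
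questions follow. Does the cost obey any law on the lattice? And how much
could be gained by replacing the game with a better selection rule?

Partitioning problems are known to be NP-hard \citep{RLD25}, but this
leaves room for good approximations. Bounds on the search needed to find a
good coalition structure are known when the values of coalitions are
arbitrary by assumption \citep{SLA99}; here, the values are produced by
a specific controller, and what they can be is the question.
Inapproximability has been shown for actuator and sensor selection
\citep{JOPT19,YWRS21}, where an extra resource never does harm. The
closest ideas come from selfish routing, where an added road
\citep{Braess68} or a coalition of users \citep{HTW06} can raise the total
cost. In particular, \citet{Rough06} proved that a trivial algorithm for
network design has the best possible ratio, and our second main result
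follows that pattern. We are not aware of earlier results of either of the
following kinds for coalitional control.

\begin{itemize}
\item In Section~\ref{sec:univ}, we show that the closed-loop costs of the
  non-centralized partitions can be any multiples, greater than one, of
  the optimal cost. Once a range for these multiples is fixed, only the
  input limits of one high-order subsystem need to be varied. Every
  ranking of these partitions therefore occurs, under all the standing
  assumptions of \citet{BT21}.
\item In Section~\ref{sec:select}, we determine how well regulation cost
  plus a price per link can be minimized in the worst case, on systems
  where centralized control regulates best. For deterministic rules that
  learn by evaluating partitions, we give matching bounds on the number of
  evaluations. For polynomial-time algorithms with full knowledge of the
  model, the best ratio is of order $M^2$ unless
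  $\mathrm{FPT}=\mathrm{W}[1]$. This order is attained without considering
  any intermediate partition.
\end{itemize}

Section~\ref{sec:prelim} recalls the controller, and
Section~\ref{sec:oneshot} introduces a class of systems on which it can be
solved exactly. Section~\ref{sec:examples} contains two small examples.
The appendices contain the proofs.

\emph{Notation}: $|x|$ is the Euclidean norm of a vector and $|c|$ the
cardinality of a set. For a matrix, $\|\cdot\|$ is the spectral norm and
$\|\cdot\|_\infty$ the largest absolute row sum. The Minkowski sum is
$\oplus$. A \emph{box} is a product of intervals $[-b,b]$ with $b>0$, and
each $b$ is called a \emph{limit}. The bracket $[\,\cdot\,]$ around a
statement is $1$ if the statement is true and $0$ otherwise.

\section{Problem statement and preliminaries}\label{sec:prelim}

\subsection{Subsystems, coalitions and partitions}

Subsystem $i\in\mc{M}=\{1,\dots,M\}$, where $M\ge3$, has dynamics and
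constraints
\[
x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\ne i}A_{ij}x_j,\qquad
x_i\in\mbb{X}_i,\quad u_i\in\mbb{U}_i,
\]
and stage cost $x_i^\top Q_ix_i+u_i^\top R_iu_i$. Subsystems $i\neq j$ are
\emph{neighbours} if $A_{ij}$ or $A_{ji}$ is nonzero. A coalition is a
nonempty set $c\subseteq\mc{M}$, and a subscript $c$ denotes the stacked
variables, matrices and sets of its members. In a partition $\mc{C}$ of
$\mc{M}$, the coalition containing $i$ is $\mc{C}[i]$. The centralized
partition is $\cen=\{\mc{M}\}$, and the decentralized partition $\dec$
consists of singletons. We write $\Pi$ for the set of partitions and
$\Pi^\circ=\Pi\setminus\{\cen\}$.

\subsection{The coalitional controller}

We recall the design procedure and Algorithm~1 of \citet{BT21}. The design
uses the following linear program of \citet{RKMK07}. For a coalition $c$
and a disturbance set $\mbb{W}$, minimize $q_\eta\eta+q_\theta\theta$ over
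$\eta,\theta\in[0,1]$ and matrices $K_0,\dots,K_{h-1}$, subject to
\begin{equation}\label{eq:lp}
\begin{gathered}
D_0=I,\qquad D_{l+1}=A_{cc}D_l+B_cK_l,\qquad D_h=0,\\
\bigoplus_{l<h}D_l\mbb{W}\subseteq\eta\mbb{X}_c,\qquad
\bigoplus_{l<h}K_l\mbb{W}\subseteq\theta\mbb{U}_c.
\end{gathered}
\end{equation}
Solving it for $\mbb{W}_c=\bigoplus_{d\ne c}A_{cd}\mbb{X}_d$, where $d$
ranges over the partition, gives
$(\alpha_c^x,\alpha_c^u)=(1-\eta,1-\theta)$. Solving it for
$\hat{\mbb{W}}_c=\bigoplus_{d\ne c}(1-\alpha_d^x)A_{cd}\mbb{X}_d$ gives
$(\xi_c^x,\xi_c^u)=(\eta,\theta)$ and a law $\tilde\kappa_c$ that keeps
$\bigoplus_lD_l\hat{\mbb{W}}_c$ robustly invariant. Finally,
$\beta_c=1-\alpha_c-\xi_c$, for both states and inputs.

Online, coalition $c$ keeps a nominal state $\bar x_c$ and a planned error
$\bar e_c$, initialized as $x_c$ and $0$. At each time it does the
following.
\begin{enumerate}
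\item The \emph{primary} controller minimizes the coalition's stage cost
  over $N$ steps for the model $\bar x_c^+=A_{cc}\bar x_c+B_c\bar u_c$,
  subject to $\bar x_c\in\alpha_c^x\mbb{X}_c$,
  $\bar u_c\in\alpha_c^u\mbb{U}_c$ and zero terminal state. The predicted
  states are exchanged, which gives a forecast of
  $\bar w_c=\sum_{d\ne c}A_{cd}\bar x_d$.
\item The \emph{secondary} controller minimizes the same stage cost, in
  $(\bar e_c,\bar f_c)$, over $H$ steps for the model
  $\bar e_c^+=A_{cc}\bar e_c+B_c\bar f_c+\bar w_c$, subject to
  $\bar e_c\in\beta_c^x\mbb{X}_c$, $\bar f_c\in\beta_c^u\mbb{U}_c$ and
  zero terminal error. If this is infeasible or fails a cost-decrease
  test, the previous forecast, shifted by one step, is used instead. The
  test is void at initialization.
\item The input is $u_c=\bar u_c+\bar f_c+\tilde\kappa_c(\hat e_c)$, where
  $\hat e_c=x_c-\bar x_c-\bar e_c$ is the \emph{unplanned error}. The two
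  models then update $\bar x_c$ and $\bar e_c$.
\end{enumerate}
A partition is \emph{strongly feasible} at $x$ if all its primary problems
are feasible with $\bar x=x$. When the partition changes, all controllers
are initialized again. Our results hold for every tuning that satisfies
the next assumption.

\begin{assumption}[Tuning]
$N\ge3$, $H\ge N+1$, $h\ge3$, $q_\eta,q_\theta>0$, and
$\tilde\kappa_c(0)=0$ for every $c$.
\end{assumption}

\subsection{The selection problem}

An \emph{instance} is a system with an initial state $x(0)$. Let
$V(\mc{C})$ be the closed-loop stage cost under partition $\mc{C}$, summed
over all subsystems and all times. Let $V^*$ be the least such cost over
all input sequences that respect the constraints. All our examples are
well behaved in the following sense.

\begin{definition}[Admissible instance]\label{def:adm}
Let $0<\gamma\le1/2$. An instance is \emph{$\gamma$-admissible} if:
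\begin{enumerate}
\item[(i)] all $\mbb{X}_i,\mbb{U}_i$ are boxes, all $Q_i,R_i$ are positive
  definite, and every $(A_{cc},B_c)$ is controllable;
\item[(ii)] for every coalition of every $\mc{C}\in\Pi^\circ$, the design
  returns
  \begin{equation}\label{eq:scal}
  \alpha=1-\gamma,\qquad\beta=\gamma-\gamma^2,\qquad\xi=\gamma^2
  \end{equation}
  for both states and inputs;
\item[(iii)] for every partition, the design admits linear laws
  $\tilde\kappa_c$ that together stabilize the system;
\item[(iv)] every partition is strongly feasible at $x(0)$, and
  $V(\cen)=V^*$.
\end{enumerate}
\end{definition}

Items (i)--(iii) give the standing assumptions of \citet{BT21}. Small
$\gamma$ is weak coupling in the sense of that paper: the tubes occupy a
fraction $\gamma$ of the constraint sets. It does not restrict the cost
weights, some of which will be large.

A \emph{link} of $\mc{C}$ is an unordered pair of subsystems in the same
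coalition. The number of links, $\ell(\mc{C})$, lies between $0$ and
$L=M(M-1)/2$. The practical costs tabulated by \citet{BT21} for their
example are proportional to this number. Given a price $\rho>0$, the
selection problem is to minimize
\begin{equation}\label{eq:J}
J(\mc{C})=V(\mc{C})+\rho\,\ell(\mc{C}).
\end{equation}
A rule has \emph{ratio} $r$ if it always returns a partition with
$J\le r\min_\Pi J$.

\section{A class of systems with an explicit closed loop}\label{sec:oneshot}

We use systems in which all decisions that matter are taken at time zero.
Subsystem $i$ has state $(s_i,q_i,z_i,\zeta_i,\zeta_i',a_i)$, input
$(v_i,u_i^s,u_i^\zeta,g_i)$ and dynamics
\begin{subequations}\label{eq:os}
\begin{align}
s_i^+&=u_i^s, & q_i^+&=s_i+v_i, &
z_i^+&=\textstyle\sum_{j\in\mc{M}}E_{ij}q_j+\zeta_i',\label{eq:osa}\\
\zeta_i^+&=u_i^\zeta, & \zeta_i'^{+}&=\zeta_i, &
a_i^+&=a_i+\gamma a_{i-1}+g_i.\label{eq:osb}
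\end{align}
\end{subequations}
Here $0<\gamma\le1/2$, $a_i$ is a scalar and $a_0=a_M$. The other blocks
are vectors, possibly empty. The states in \eqref{eq:osb} are auxiliary:
the delay line $(\zeta_i,\zeta_i')$ provides controllability, and the ring
of integrators $a_i$ determines the outcome of the design.

Each coordinate of $q_i$ is either \emph{free} or \emph{fixed}. For a
fixed coordinate, the corresponding entry of $v_i$ is removed from the
input and read as zero. The remaining entries of $v_i$ lie in a box
$\mbb{V}_i$. The initial state has $s_i=s_i^0$ and is otherwise zero. We
call an entry of $s_i^0$ the \emph{seed} of the corresponding coordinate
of $q_i$. The weights are $R_i=I$ and $Q_i=I$, except that $z_i$ has
weight $\omega_iI$ with $\omega_i>0$.

The limits on $a_i,g_i,u_i^s,u_i^\zeta$ are $1$. The limit on
$s_i,q_i,\zeta_i,\zeta_i'$ is $X$ and the limit on $z_i$ is $Z$, where
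\begin{equation}\label{eq:XZ}
X\ge4\bigl(\|s^0\|_\infty+v_{\max}\bigr),\qquad
Z=2\bigl(1+\|E\|_\infty\bigr)X/\beta,
\end{equation}
$v_{\max}>0$ bounds the limits in all $\mbb{V}_i$, and $\beta$ is as in
\eqref{eq:scal}. We call this a \emph{one-shot instance}.

For a coalition $c$, write $q_i=s_i^0+v_i$ and define
\[
\Phi_c(v_c)=\sum_{i\in c}\Bigl(|s_i^0|^2+|v_i|^2+|q_i|^2
 +\omega_i\Bigl|\sum_{j\in c}E_{ij}q_j\Bigr|^2\Bigr).
\]
Given $\mc{C}\in\Pi^\circ$, let $\bar v_c$ minimize $\Phi_c$ over
$\alpha\mbb{V}_c$ for each $c\in\mc{C}$, and put $\bar q=s^0+\bar v$. Then
let $f_c$ minimize
\[
\Psi_c(f_c)=\sum_{i\in c}\Bigl(2|f_i|^2+\omega_i\Bigl|
 \sum_{j\notin c}E_{ij}\bar q_j+\sum_{j\in c}E_{ij}f_j\Bigr|^2\Bigr)
\]
over $\beta\mbb{V}_c$. Both minimizers are unique, by strict convexity.

\begin{lemma}[Closed loop of a one-shot instance]\label{lem:os}
A one-shot instance is $\gamma$-admissible, and
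$V^*=\min_{\mbb{V}_\mc{M}}\Phi_\mc{M}$. For $\mc{C}\in\Pi^\circ$,
\begin{equation}\label{eq:cost}
V(\mc{C})\ge\Phi_\mc{M}(\bar v+f),
\end{equation}
and this lower bound holds whatever inputs are applied after time zero.
Suppose also that
\begin{equation}\label{eq:quiet}
E_{ij}f_j=0\quad\text{whenever }\mc{C}[i]\ne\mc{C}[j].
\end{equation}
Then \eqref{eq:cost} is an equality, every partition is strongly feasible
at all later times, and changing the partition after time zero does not
change the trajectory.
\end{lemma}

Both of our constructions use the following device. A \emph{probe} from
$i$ to $j\ne i$ consists of a free coordinate $q$ of subsystem $i$, with
seed $6$ and input limit $12$, and a coordinate of $z_j$, with weight one,
whose row of $E$ selects $q$ alone. If no other row of $E$ belonging to
$\mc{C}[i]$ involves $q$, the primary controller minimizes
$(q-6)^2+q^2+[j\in\mc{C}[i]]\,q^2$. Hence
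\begin{equation}\label{eq:probe}
\bar q=3-[j\in\mc{C}[i]].
\end{equation}
The plan that $i$ announces thus reveals whether $j$ is in its coalition.

\section{Closed-loop cost as a function of the partition}\label{sec:univ}

No partition can have a cost below $V^*$. Our first result shows that,
above this level, the costs are unrelated to one another.

\begin{theorem}[Every cost function occurs]\label{thm:univ}
Let $M\ge3$, $0<\gamma\le1/(3M^2)$ and $1<F_{\min}\le F_{\max}$. There are
matrices $A,B,Q,R$, boxes $\mbb{X}_1,\dots,\mbb{X}_M$ and
$\mbb{U}_2,\dots,\mbb{U}_M$, and a state $x(0)$ with the following
property. For every function $F\colon\Pi^\circ\to[F_{\min},F_{\max}]$,
there is a box $\mbb{U}_1$ for which the instance is $\gamma$-admissible
and
\[
V(\mc{C})=F(\mc{C})\,V^*\qquad\text{for all }\mc{C}\in\Pi^\circ.
\]
The value $V^*>0$ does not depend on $F$, and changing the partition after
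time zero does not alter the cost. Subsystem $1$ has order $O(|\Pi|)$ and
the others have order $O(M)$.
\end{theorem}

In the proof, subsystems $2,\dots,M$ probe one another, so the forecasts
received by subsystem $1$ identify the partition. Subsystem $1$ has one
actuator for each $\mc{P}\in\Pi^\circ$, which rejects a combination of
these forecasts that is largest when $\mc{C}=\mc{P}$. Its limit is set so
that the secondary controller saturates in this case only. Each limit then
adjusts the cost of one partition and leaves the others unchanged.

\begin{corollary}[Every ranking occurs]
Every ordering of $\Pi^\circ$, with or without ties, is the ordering by
closed-loop cost of an admissible instance. In particular, there is an
instance on which every merger of two coalitions doubles the cost, except
for a merger that produces $\cen$.
\end{corollary}

For the second statement, take $F(\mc{C})=2^{M+1-|\mc{C}|}$. The next
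corollary follows by giving $F$ its largest value at the selected
partition and its smallest value elsewhere.

\begin{corollary}[Rules that ignore the input limits]\label{cor:blind}
Fix $M\ge3$, $\Lambda>1$ and a deterministic rule that selects the initial
partition without using the input constraints. There is an admissible
instance on which the rule selects either $\cen$ or a partition whose
closed-loop cost is at least $\Lambda$ times that of every other
partition.
\end{corollary}

This covers the consensus game of \citet{BT21} with given link powers and
initial opinions, since its objective depends on the instance only through
the norms of the $A_{ij}$ and the $x_i$.

\begin{remark}
Among one-shot instances satisfying \eqref{eq:quiet}, two features of the
construction cannot be avoided. First, the cost ratios are semialgebraic
functions of the limits, so at least $|\Pi^\circ|$ adjustable limits are
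needed to fill a set with interior. The proof adjusts exactly this many.
Second, active constraints are needed when $M\ge10$. To see this, fix five
disjoint pairs, merge those indicated by $\chi\in\{0,1\}^5$, and leave all
other subsystems alone. Without active constraints, $\bar v+f$ is a sum of
terms that each depend on at most two coalitions. So $V$ is a polynomial
in $\chi$ of degree at most four, and
$\sum_\chi(-1)^{\chi_1+\dots+\chi_5}V=0$. The partitions with an even
number of merged pairs then cannot all cost more than all those with an
odd number.
\end{remark}

\section{Limits on the selection of the partition}\label{sec:select}

\subsection{Rules that evaluate partitions}

A natural response to Corollary~\ref{cor:blind} is to simulate candidate
partitions before adopting one. An \emph{evaluation} returns $V(\mc{C})$
for a partition of the rule's choice. Let $n_\ell$ be the number of
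partitions with at most $\ell$ links. A partition is determined by its
links, so $n_\ell\le(L+1)^\ell$.

\begin{theorem}[Evaluations against ratio]\label{thm:query}
\leavevmode
\begin{enumerate}
\item[(i)] Let $0\le\ell<L$. On instances with $V(\cen)=\min_\Pi V$, the
  rule that takes the best of $\cen$ and the partitions with at most
  $\ell$ links has ratio $L/(\ell+1)$. It makes $n_\ell+1$ evaluations.
\item[(ii)] Let $1\le\ell<L$ and $0<\gamma\le1/(3M^2)$. Consider a
  deterministic rule that knows all data except $\mbb{U}_1$ and makes at
  most $n_\ell-2$ adaptively chosen evaluations. Its worst-case ratio over
  $\gamma$-admissible instances and prices is at least $L/\ell$.
\end{enumerate}
\end{theorem}

With $\ell=0$, part (i) says that the better of $\cen$ and $\dec$ has
ratio $L$. With $\ell=L-1$, part (ii) says that exact minimization needs
at least $|\Pi|-2$ evaluations. In between, no search along chains, or in
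any other order, saves more than two evaluations over plain enumeration.

\subsection{Algorithms that know the model}

The preceding bound uses hidden data, saturation and a very large
subsystem. We now remove all three, by encoding a system of equations
\begin{equation}\label{eq:eqs}
S\chi=\tau,\qquad\chi\in\{0,1\}^n,
\end{equation}
where $S\in\mbb{Z}^{m\times n}$ and $\tau\in\mbb{Z}^m$. Fix an integer
$T\ge1$ and put
\begin{gather*}
M=2n+m(T+2),\qquad\rho=72M^2+33M,\qquad\omega=4(T+1)M^3\rho,\\
Y=1+\max_e\Bigl(|\tau_e|+\sum_i|S_{ei}|\Bigr),\qquad G=6mTY^2.
\end{gather*}
The one-shot instance has the following subsystems.
\begin{itemize}
\item For each variable $i$ there are a \emph{source} and a
  \emph{partner}. The source has a fixed coordinate $b_i$ with seed $1$,
  and a probe to its partner with free coordinate $y_i$.
\item For each equation $e$ there is a \emph{bias} subsystem with a fixed
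  coordinate $b_e'$ of seed $1$. The first bias subsystem has a second
  fixed coordinate, of seed $6M$, that appears in no row of $E$.
\item For each equation $e$ there is a \emph{line} of subsystems
  $(e,0),\dots,(e,T)$. Each has a scalar $z_{e,t}$ of weight $\omega$.
  Each except the last has a free coordinate $p_{e,t}$ of seed $0$.
\end{itemize}
With $p_{e,T}=0$, the rows of $E$ along a line are
\begin{equation}\label{eq:line}
\begin{aligned}
(Eq)_{e,0}&=\sum_iS_{ei}(3b_i-y_i)-\tau_eb_e'-Gp_{e,0},\\
(Eq)_{e,t}&=G(p_{e,t-1}-p_{e,t}),\qquad1\le t\le T.
\end{aligned}
\end{equation}
All limits in the boxes $\mbb{V}_i$, including those of the probes, are
raised until they are inactive under every partition. For a partition
$\mc{C}$, let $\chi_i(\mc{C})=1$ if source $i$ shares a coalition with its
partner, and $\chi_i(\mc{C})=0$ otherwise.

By \eqref{eq:probe}, the head of a line receives the residual of its
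equation. A coalition that contains the head could remove this residual by
adjusting its sources. However, it is far cheaper to pass the residual
down the line to a subsystem whose cost the coalition does not count. This
option disappears only when the coalition contains the whole line.

\begin{proposition}[Encoding]\label{prop:enc}
For fixed rational $\gamma\in(0,1/2]$, this instance can be constructed in
time polynomial in $T$ and the bit length of $(S,\tau)$. Its subsystems
have order at most six, and:
\begin{enumerate}
\item[(i)] If $\chi$ solves \eqref{eq:eqs}, merge each source having
  $\chi_i=1$ with its partner and leave all other subsystems alone. This
  partition satisfies \eqref{eq:quiet} and has $V\le\rho\le(1+1/M)V^*$.
\item[(ii)] If $\chi(\mc{C})$ does not solve \eqref{eq:eqs} and no
  coalition of $\mc{C}$ contains a whole line, then
  $V(\mc{C})\ge M^3\rho$, whatever is done after time zero.
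\item[(iii)] If $S\chi=\tau$ has a solution in $[0,1]^n$, then
  $V^*\le\rho$.
\end{enumerate}
\end{proposition}

Call an instance \emph{simple} if it is a one-shot instance with rational
data, its subsystems have order at most six, and no inequality constraint
is active in any primary or secondary problem under any fixed partition.
(The centralized partition needs no secondary problem.) The next result
does not depend on how communication is priced.

\begin{theorem}[A few pairs or one huge coalition]\label{thm:gap}
Fix $\varepsilon\in(0,1)$ and a rational $\gamma\in(0,1/2]$. Consider
simple $\gamma$-admissible instances in which each subsystem has at most
seven neighbours and all data are ratios of integers polynomially bounded
in $M$. It is NP-hard to distinguish the following cases:
\begin{enumerate}
\item[(a)] some partition into singletons and at most $M^\varepsilon$
  pairs has $V\le(1+1/M)V^*$;
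\item[(b)] every partition whose coalitions have at most
  $M^{1-\varepsilon}$ members has $V\ge M^3V^*$.
\end{enumerate}
\end{theorem}

\begin{theorem}[The trivial ratio has the optimal order]\label{thm:hard}
Fix a rational $\gamma\in(0,1/2]$, and consider the minimization of
\eqref{eq:J} on simple $\gamma$-admissible instances.
\begin{enumerate}
\item[(i)] Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm
  has ratio $M^{2-\varepsilon}$ for any fixed $\varepsilon>0$. This holds
  even with the further restrictions of Theorem~\ref{thm:gap}.
\item[(ii)] Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time
  algorithm has ratio $M^2/\varphi(M)$ for any computable, nondecreasing
  and unbounded function $\varphi>0$.
\end{enumerate}
Both statements also hold when the partition may change at every step,
$\rho$ is charged per link per step, and the algorithm need only return
the first partition of a sequence that attains the ratio.
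\end{theorem}

Thus, for \eqref{eq:J}, polynomially many evaluations improve the ratio
$L$ by any constant factor, by Theorem~\ref{thm:query}(i), and
Theorem~\ref{thm:hard}(ii) excludes a factor that grows with $M$.

\begin{remark}
The obstacle is not caused by the secondary controller. If each coalition
just applies its primary law to its measured state, then $f=0$ and all
inputs after time zero vanish, so the proof of
Proposition~\ref{prop:enc} still applies.
\end{remark}

\section{Illustrative examples}\label{sec:examples}

\subsection{Saturation of the secondary controller}

Take a one-shot instance with $M=3$ and $\gamma=0.1$. Subsystems $2$ and
$3$ have fixed coordinates $b_2$ and $b_3$, both of seed $1$. Subsystem
$1$ has a free coordinate $p$, with seed $0$ and limit $10/9$, and a
scalar $z_1$, with weight $98$ and row $p+b_2-b_3$. Its primary and
secondary limits are $1$ and $0.1$.

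When subsystem $1$ is alone, the two forecasts cancel and it correctly
does nothing. When it joins subsystem $2$, the primary controller sees
only $b_2$ and chooses $\bar v=-0.98$. The secondary controller sees $b_3$
and tries to undo this, but saturates at $f=0.1$. By Lemma~\ref{lem:os},
the cost is $4+100(0.88)^2=81.44$. Table~\ref{tab:ex} lists all five
partitions. A single merger multiplies the cost by more than twenty.

\begin{table}[h]
\centering
\caption{Exact closed-loop costs in the three-subsystem example.}
\label{tab:ex}
\begin{tabular}{lrr}
\toprule
Partition & $V(\mc{C})$ & $\ell(\mc{C})$\\
\midrule
$\{\{1,2,3\}\}$ & $4.00$ & $3$\\
$\{\{1,2\},\{3\}\}$ & $81.44$ & $1$\\
$\{\{1,3\},\{2\}\}$ & $81.44$ & $1$\\
$\{\{1\},\{2,3\}\}$ & $4.00$ & $1$\\
$\{\{1\},\{2\},\{3\}\}$ & $4.00$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A harmful merger without active constraints}

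Apply Proposition~\ref{prop:enc} to the single equation $\chi_1=0$, so
that $M=T+4$. Decentralized control is within a factor $1+1/M$ of optimal.
Merging the source with its partner lowers their joint cost from $65$ to
$62$, but raises the total to at least $M^3V^*$. The total stays at least
this high under every further coarsening until one coalition contains the
whole line, which has $M-3$ members.

\section{Conclusions}

For the controller of \citet{BT21}, the standing assumptions imply no
ordering among the costs of non-centralized partitions, however thin the
tubes. With a fixed price per link, and unless
$\mathrm{FPT}=\mathrm{W}[1]$, efficient selection cannot improve the order
of the worst-case ratio obtained by comparing the two extreme partitions.
These are worst-case statements, and the constructions use cost weights of
very different sizes. They show that a performance guarantee needs
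assumptions beyond those that give feasibility and stability, such as a
bound on the cost that one coalition can impose on another. We do not know
the best ratio when the weights and the system matrices are bounded
independently of $M$.

\appendix

\section{Controller design for one-shot instances}\label{app:design}

We verify items (i)--(iii) of Definition~\ref{def:adm}.

\emph{Controllability.} Start the model of any coalition at zero. Use only
the inputs $u^\zeta(0)$, $u^\zeta(1)$, $u^\zeta(2)$, $u^s(1)$, $u^s(2)$
and $g(2)$. At time $3$, the blocks $z,\zeta',\zeta,q,s,a$ equal these six
inputs, in that order. So every state is reachable.

\emph{A feasible design.} Let $K$ be the gain that sets
$g_i=-a_i-\gamma[i-1\in c]\,a_{i-1}$ for $i\in c$ and sets all other
inputs to zero. Then $(A_{cc}+B_cK)^3=0$, so $K_l=K(A_{cc}+B_cK)^l$ gives
$D_h=0$.

Let $c\ne\mc{M}$. A vector in $\mbb{W}_c$ has nonzero entries only in the
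blocks $z$ and $a$. Its $z$-entries are at most
$\|E\|_\infty X\le\gamma Z$ in magnitude. Its $a_i$-entry is at most
$\gamma$ in magnitude if $i-1\notin c$, and is zero otherwise. It follows
that
\[
\mbb{W}_c\subseteq\gamma\mbb{X}_c,\qquad
(A_{cc}+B_cK)\mbb{W}_c=\{0\},\qquad
K\mbb{W}_c\subseteq\gamma\mbb{U}_c.
\]
The last inclusion holds because at most one of the two terms of $g_i$ is
nonzero on $\mbb{W}_c$. Hence $\eta=\theta=\gamma$ is feasible in
\eqref{eq:lp}.

\emph{Optimality.} Since $c\ne\mc{M}$, some $i\in c$ has $i-1\notin c$.
Let $w\in\mbb{W}_c$ have $a_i$-entry $\gamma$ and be otherwise zero. Since
$D_0=I$, every feasible point has $\eta\ge\gamma$. In the model of $c$ we
have $a_i^+=a_i+g_i$, so $D_hw=0$ forces the $g_i$-entry of $\sum_lK_lw$
to equal $-\gamma$. Hence $\theta\ge\gamma$. As $q_\eta,q_\theta>0$, every
optimal solution has $\eta=\theta=\gamma$.

For $\mc{C}\in\Pi^\circ$, this applies to all coalitions, so
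$\hat{\mbb{W}}_c=\gamma\mbb{W}_c$. The same argument then gives
$\xi=\gamma^2$, which proves \eqref{eq:scal}. For $c=\mc{M}$, the
disturbance set is $\{0\}$, so the design returns $\alpha=1$ and
$\beta=\xi=0$.

\emph{Stabilization.} The law $\tilde\kappa_c(\hat e_c)=K\hat e_c$ keeps
$\hat{\mbb{W}}_c$ robustly invariant. When all coalitions apply these
gains, $|a_i^+|\le\gamma|a_{i-1}|$ and the dynamics of the other states
are nilpotent. The closed loop is therefore asymptotically stable.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:os}}

From $x(0)$, every input sequence gives $q(1)=s^0+v(0)$ and $z(2)=Eq(1)$.
The terms of the cost in $s(0)$, $v(0)$, $q(1)$ and $z(2)$ sum to
$\Phi_\mc{M}(v(0))$. All other terms are nonnegative. If all other inputs
are zero, these terms vanish, $x(3)=0$, and the state constraints hold by
\eqref{eq:XZ}. Hence $V^*=\min_{\mbb{V}_\mc{M}}\Phi_\mc{M}$.

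Since $N,H\ge3$, the same argument applies to the primary and secondary
problems at time zero. For the secondary problem, the forecast is nonzero
only at prediction step $1$, where it adds
$\sum_{j\notin c}E_{ij}\bar q_j$ to $z_i$. By \eqref{eq:XZ}, the state
constraints are inactive: nominal entries of $s$ and $q$ are at most
$X/4<\alpha X$, error entries of $q$ are at most $\beta X/4$, and all
entries of $z$ are at most $\|E\|_\infty X<\beta Z\le\alpha Z$. Both
problems are thus feasible, and their solutions are $\bar v_c$ and $f_c$,
with all other inputs zero. As $\hat e(0)=0$, the applied input has
$v(0)=\bar v+f$. This proves \eqref{eq:cost}, whatever the later inputs
are.

At time $1$, the true state, nominal state and planned error are supported
on the block $q$, and $\hat e(1)=0$. No input can affect $z$ at the next
step, and the zero input makes all other future terms of the cost vanish.
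So zero is the unique optimal input sequence of the primary problem. The
new forecast is then the shifted old one, and the cost-decrease test makes
no difference. Zero is likewise optimal in the secondary problem.

At time $2$, all three vectors are supported on the block $z$, and both
controllers again return zero. The $z_i$-block of $\hat e(2)$ is
$\sum_{j\notin\mc{C}[i]}E_{ij}f_j$. Under \eqref{eq:quiet} it vanishes, so
the third term is zero too. All states are zero from time $3$ onwards, and
\eqref{eq:cost} is an equality.

If the controllers are initialized again at time $1$ or $2$, for any
partition, the same bounds give strong feasibility. Zero inputs are again
optimal and the forecasts are exact, so the trajectory is unchanged.
Finally, for $\cen$ the same argument with $\alpha=1$ and $f=0$ gives
$V(\cen)=V^*$. Together with \ref{app:design}, this proves
admissibility.\qed

\subsection{Proof of Theorem~\ref{thm:univ}}

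\emph{Construction.} Let $\mc{I}=\{2,\dots,M\}$. Each $i\in\mc{I}$ has a
fixed coordinate $b_i$ of seed $1$ and, for each
$j\in\mc{I}\setminus\{i\}$, a probe to $j$ with free coordinate $q_{ij}$.
Collect these $(M-1)^2$ coordinates in a vector $y$. For
$\mc{P}\in\Pi^\circ$, define the linear form
$h_\mc{P}(y)=\sum_{i\in\mc{I}}h_{\mc{P},i}(y)$, where
\[
h_{\mc{P},i}(y)=
\begin{cases}
-b_i,&i\in\mc{P}[1],\\[2pt]
\displaystyle b_i+\sum_{j\in\mc{P}[i]\setminus\{i\}}(3b_i-q_{ij})
 +\sum_{j\in\mc{I}\setminus\mc{P}[i]}(q_{ij}-2b_i),&i\notin\mc{P}[1].
\end{cases}
\]
Put $k_\mc{P}=(M-1)(M-|\mc{P}[1]|)$, so that $k_\mc{P}\ge M-1\ge2$. Let
$\Gamma_1$ be the matrix with rows $h_\mc{P}$, let
$\lambda=\|\Gamma_1\|^2$, and set
\[
\Gamma=\begin{bmatrix}\Gamma_1\\
(\lambda I-\Gamma_1^\top\Gamma_1)^{1/2}\end{bmatrix},
\qquad\text{so that}\qquad\Gamma^\top\Gamma=\lambda I.
\]
Define the constants
\[
\bar U=(72+18\lambda)M^2,\quad V_0=\frac{\bar U}{F_{\min}-1},\quad
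\omega=2F_{\max}(V_0+\bar U),\quad\nu=\frac{\omega}{\omega+2}.
\]
Note that $1/2\le\nu<1$.

Subsystem $1$ has a fixed coordinate of seed $\sqrt{V_0/2}$ that appears
in no row of $E$; it adds $V_0$ to every cost. It also has a vector $p$ of
free coordinates with seed zero, one for each row of $\Gamma$. Its block
$z_1$ has weight $\omega$ and rows $\Gamma y+p$. The limit for $p_\mc{P}$
is
\[
\nu(k_\mc{P}-t_\mc{P})/\beta,\qquad t_\mc{P}\in[0,1],
\]
and the limit for each other entry of $p$ is $3M\sqrt\lambda/\beta$.
Choose $X$ in \eqref{eq:XZ} for the case $t=0$. Then only $\mbb{U}_1$
depends on $t$, and the orders of the subsystems are as claimed. We use
throughout the identity
\begin{equation}\label{eq:square}
2|p|^2+\omega|\Gamma y+p|^2=2\nu\lambda|y|^2+(\omega+2)|p+\nu\Gamma y|^2.
\end{equation}

\emph{Primary problems.} Fix a partition $\mc{C}$ and let $c=\mc{C}[1]$.
Write $y=y^{\rm in}+y^{\rm out}$, where $y^{\rm in}$ retains the
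coordinates of the members of $c$ and is zero elsewhere. For $i\notin c$,
\eqref{eq:probe} gives $\bar q_{ij}=3-[j\in\mc{C}[i]]$. By
\eqref{eq:square}, the unconstrained minimizer of $\Phi_c$ is
\[
\bar q_{ij}=\frac{6}{2+[j\in c]+2\nu\lambda}\in(0,3]\quad
(i\in c\setminus\{1\}),\qquad\bar p=-\nu\Gamma\bar y^{\rm in}.
\]
We check that it is feasible. The probe inputs are at most
$6\le12\alpha$ in magnitude. All entries of $\bar y$ lie in $[0,3]$, so
$|h_\mc{P}(\bar y^{\rm in})|\le3M^2\le1/\gamma=\alpha/\beta$. Since
$k_\mc{P}-t_\mc{P}\ge1$, the entry $\bar p_\mc{P}$ is within its primary
limit. The other entries are at most $\sqrt\lambda|\bar y|\le3M\sqrt\lambda$,
which is also within the limit. This covers $\cen$ as well, for which the
limits are not tightened.

\emph{The forecast identifies the partition.} Let $\mc{C}\in\Pi^\circ$. A
subsystem $i\in c$ contributes nothing to $h_\mc{P}(\bar y^{\rm out})$. A
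subsystem $i\in\mc{P}[1]\setminus c$ contributes $-1$. Any other $i$
contributes one plus the number of $j\in\mc{I}\setminus\{i\}$ with
$[j\in\mc{C}[i]]=[j\in\mc{P}[i]]$. This contribution is at most $M-1$,
with equality exactly when $\mc{C}[i]=\mc{P}[i]$.

So $h_\mc{P}(\bar y^{\rm out})$ is an integer between $-(M-2)$ and
$k_\mc{P}$. It equals $k_\mc{P}$ exactly when $\mc{P}[1]\subseteq c$ and
$\mc{C}[i]=\mc{P}[i]$ for all $i\notin\mc{P}[1]$, that is, when
$\mc{C}=\mc{P}$. Since $M-2\le k_\mc{P}-1$, we have
\begin{equation}\label{eq:ident}
h_\mc{C}(\bar y^{\rm out})=k_\mc{C},\qquad
|h_\mc{P}(\bar y^{\rm out})|\le k_\mc{P}-1\quad(\mc{P}\ne\mc{C}).
\end{equation}

\emph{Secondary problems.} In a coalition other than $c$, the forecast
enters only the rows of probes from outside. The coalition cannot affect
these rows, so its correction is zero.

In $c$, let $f^y$ and $f^p$ be the corrections to $y$ and $p$. The vectors
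$f^y$ and $\bar y^{\rm out}$ have disjoint supports. By \eqref{eq:square},
up to a constant,
\[
\Psi_c=(2+2\nu\lambda)|f^y|^2
+\sum_{\substack{i,j\in c\setminus\{1\}\\ i\ne j}}(f^y_{ij})^2
+(\omega+2)\bigl|f^p+\nu\Gamma(\bar y^{\rm out}+f^y)\bigr|^2.
\]
The row $h_\mc{C}$ involves no free coordinate of a member of $c$, so
$h_\mc{C}(f^y)=0$. By \eqref{eq:ident} and the constraint
$|f^p_\mc{C}|\le\nu(k_\mc{C}-t_\mc{C})$, the displayed expression is
therefore at least $(\omega+2)\nu^2t_\mc{C}^2$. This value is attained by
\[
f^y=0,\qquad f^p=-\nu\Gamma\bar y^{\rm out}+\nu t_\mc{C}\mathbf{e}_\mc{C},
\]
where $\mathbf{e}_\mc{C}$ is the unit vector of row $\mc{C}$. This point
is feasible, by \eqref{eq:ident} and the bound
$|\Gamma\bar y^{\rm out}|\le3M\sqrt\lambda$, so it is the minimizer. Since
$p$ affects only subsystem $1$, condition \eqref{eq:quiet} holds.

\emph{Costs.} The applied input gives $y=\bar y$ and
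$p+\nu\Gamma y=\nu t_\mc{C}\mathbf{e}_\mc{C}$. By Lemma~\ref{lem:os} and
\eqref{eq:square},
\[
V(\mc{C})=V_0+U(\mc{C})+\omega\nu t_\mc{C}^2,\qquad V^*=V_0+U(\cen),
\]
where, with the sum taken over all probes,
\[
U(\mc{C})=2(M-1)+\sum_{i,j}\bigl(36+(\bar q_{ij}-6)^2+2\bar q_{ij}^2\bigr)
+2\nu\lambda|\bar y|^2.
\]
This quantity does not depend on $t$. Each summand is at most $72$, so
$0\le U(\mc{C})\le\bar U$. The number $F(\mc{C})V^*-V_0-U(\mc{C})$ is thus
at least $(F_{\min}-1)V_0-\bar U=0$, and at most
$F_{\max}(V_0+\bar U)=\omega/2\le\omega\nu$. It therefore equals
$\omega\nu t_\mc{C}^2$ for some $t_\mc{C}\in[0,1]$. These choices give
$V(\mc{C})=F(\mc{C})V^*$ for all $\mc{C}\in\Pi^\circ$ at once.\qed

\subsection{Proof of Theorem~\ref{thm:query}}

(i) If some optimal partition has at most $\ell$ links, the rule is exact.
Otherwise $\min_\Pi J\ge V(\cen)+\rho(\ell+1)$, and so
$J(\cen)=V(\cen)+\rho L\le\frac{L}{\ell+1}\min_\Pi J$.

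(ii) Let $\mu\ge1$. Take the family of Theorem~\ref{thm:univ} with
$F_{\min}=2$ and $F_{\max}=\mu L$, and set $\rho=\mu V^*$. Run the rule on
the instance with $F\equiv\mu L$. It evaluates or returns at most
$n_\ell-1$ partitions in total. So some $\mc{P}$ with at most $\ell$ links
is neither evaluated nor returned, and $\mc{P}\ne\cen$ because $\ell<L$.

Now lower $F(\mc{P})$ to $2$. The rule receives the same information and
returns the same partition. That partition has $J\ge\mu LV^*$, whether or
not it is $\cen$, while $J(\mc{P})\le(2+\mu\ell)V^*$. The ratio is at
least $\mu L/(2+\mu\ell)$, which tends to $L/\ell$ as $\mu\to\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:enc}}

A subsystem has order $2\dim q_i+3\dim z_i+1$, which here is at most six.
The unconstrained minimizers satisfy $|\bar v_c|^2\le\Phi_c(0)$ and
$|f_c|^2\le\Psi_c(0)$. Uniformly over partitions, they are therefore
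bounded by a polynomial in $M$ and $Y$. Take all limits in the
$\mbb{V}_i$ to be twice such a bound divided by $\beta$, and choose $X$
and $Z$ with equality in \eqref{eq:XZ}. Then no inequality constraint is
active, and all data are ratios of integers polynomially bounded in $M$
and $Y$.

\emph{Parts (i) and (iii).} Suppose $S\chi=\tau$ with $\chi\in[0,1]^n$.
Choose $y_i=3-\chi_i$ and $p=0$. All rows \eqref{eq:line} vanish. A source
and its partner contribute $38+(y_i-6)^2+2y_i^2\le65$ to $\Phi_\mc{M}$,
each $b_e'$ contributes $2$, and the coordinate of seed $6M$ contributes
$72M^2$. The total is at most $72M^2+65n+2m\le\rho$. This proves (iii).

For the partition in (i), the primary controllers make exactly this
choice, by \eqref{eq:probe}. The forecast at every member of a line is
then zero. The only nonzero forecasts enter partners that are alone, which
have no free coordinate. Hence $f=0$, and Lemma~\ref{lem:os} gives
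$V\le\rho$. Since $V^*\ge72M^2$, we also have $\rho\le(1+1/M)V^*$.

\emph{Part (ii).} Write $\chi=\chi(\mc{C})$, $y_i^\circ=3-\chi_i$ and
\[
\Delta=\sqrt{mT}\,Y/G\le1/(6Y).
\]
Fix $c\in\mc{C}$. The \emph{initial segment} of line $e$ is the longest
sequence $(e,0),\dots,(e,t)$ contained in $c$; it may be empty. By
hypothesis it does not reach $(e,T)$. So it has at most $T$ members, and
each has a free coordinate.

Up to a constant, $\Phi_c$ is the sum of
$(2+\chi_i)(y_i-y_i^\circ)^2$ over the sources in $c$, plus nonnegative
terms from the lines. Consider the following trial point. Set
$y_i=y_i^\circ$. Along the initial segment of line $e$, set $Gp_{e,t}$
equal to the part of $\sum_iS_{ei}\chi_i-\tau_e$ contributed by members of
$c$, which is at most $Y$ in magnitude. Set all other $p_{e,t}$ to zero.
In the model of $c$, all rows \eqref{eq:line} then vanish. The lines
contribute only $\sum2p_{e,t}^2\le2mTY^2/G^2=2\Delta^2$. By optimality,
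\begin{equation}\label{eq:dev}
|\bar y_i-y_i^\circ|\le\Delta.
\end{equation}
As $c$ was arbitrary, this holds for every source.

Now consider $\Psi_c$. The terms belonging to line members outside the
initial segments share no variable with the other terms, so they can be
discarded. What remains is, up to a constant, the sum of $(2+\chi_i)f_i^2$
over the sources in $c$, plus nonnegative terms from the initial segments.
A segment receives a forecast only at its head. By \eqref{eq:dev}, this
forecast is at most $2Y$ in magnitude. As a trial point, give the sources
zero correction, and give each member of a segment the correction equal to
this forecast divided by $G$. All rows of the segments vanish, and the
value is at most $2mT(2Y/G)^2=8\Delta^2$. Hence the optimal corrections
satisfy $|f_i|\le2\Delta$.

The applied input therefore has $|y_i-y_i^\circ|\le3\Delta$ for every
source. Summing \eqref{eq:line} along a line eliminates $p$, so at time
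$2$,
\[
\sum_{t=0}^Tz_{e,t}=(S\chi-\tau)_e-\sum_iS_{ei}(y_i-y_i^\circ).
\]
The last sum is at most $3\Delta Y\le1/2$ in magnitude. For some $e$, the
number $(S\chi-\tau)_e$ is a nonzero integer. For this $e$, the
Cauchy--Schwarz inequality gives
\[
\omega\sum_{t=0}^Tz_{e,t}^2\ge\frac{\omega}{4(T+1)}=M^3\rho.
\]
The claim follows from \eqref{eq:cost}.\qed

\subsection{Proof of Theorems~\ref{thm:gap} and~\ref{thm:hard}}

We use two known results. First, deciding \eqref{eq:eqs} is NP-complete
when $m=n$, $\tau$ is the vector of ones, and $S$ is a zero--one matrix
with exactly three ones in each row and column. This is restricted exact
cover by 3-sets \citep{Gon85}. Second, given a graph and an integer $r$,
deciding whether the closed neighbourhoods of some $r$ vertices partition
the vertex set is W[1]-hard with parameter $r$. This is the perfect code
problem \citep{DF95}.

\emph{Theorem~\ref{thm:gap}.} Take an instance of the first problem, so
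that $M=n(T+4)\le5nT$. Choose $T$, polynomial in $n$, such that
$M^\varepsilon>100n^3$. Here $Y=5$, so the data are polynomially bounded.
The head of a line has at most seven neighbours: three sources, its bias,
its successor and two on the ring \eqref{eq:osb}. No other subsystem has
more.

If \eqref{eq:eqs} has a solution, Proposition~\ref{prop:enc}(i) gives case
(a). Suppose it has none. The vector with all entries $1/3$ is a real
solution, so $V^*\le\rho$. A line has more than
$M/(5n)>M^{1-\varepsilon}$ members, so Proposition~\ref{prop:enc}(ii)
gives case (b).

\emph{Theorem~\ref{thm:hard}.} Use the price $\rho$ of the construction.
Proposition~\ref{prop:enc} has two consequences.
\begin{enumerate}
\item[(A)] If \eqref{eq:eqs} has a solution with at most $r$ ones, then
  $\min_\Pi J\le(r+1)\rho$.
\item[(B)] If $J(\mc{C})<\rho T^2/2$, then $\chi(\mc{C})$ solves
  \eqref{eq:eqs}.
\end{enumerate}
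For (B), a coalition containing a whole line would have more than $T^2/2$
links. In the absence of such a coalition, a non-solution would give
$V(\mc{C})\ge M^3\rho$. So, given an algorithm whose ratio is below
$T^2/(2(r+1))$, we can run it and test $\chi(\mc{C})$. This finds a
solution whenever one with at most $r$ ones exists.

For (i), we may assume $\varepsilon<1$. Use the instances above, with
$r=n$. Then
\[
M^{2-\varepsilon}<\frac{M^2}{100n^3}\le\frac{T^2}{4n}\le\frac{T^2}{2(n+1)},
\]
so the algorithm would decide an NP-complete problem in polynomial time.

For (ii), take a graph on $\{1,\dots,n\}$, with closed neighbourhoods
$\mc{N}_i$, and an integer $r\le n$. Set $m=1$ and
\[
S_{1i}=1+\sum_{j\in\mc{N}_i}(n+1)^j,\qquad
\tau_1=r+\sum_{j=1}^n(n+1)^j.
\]
No carries occur in base $n+1$. Hence the solutions of \eqref{eq:eqs} are
exactly the perfect codes of size $r$. Choose the least $T\ge2n+2$ with
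$\varphi(M)>8(r+1)$. Then $T\ge M/2$, and so
\[
\frac{M^2}{\varphi(M)}<\frac{T^2}{2(r+1)}.
\]
Moreover, $T$ is at most $2n+2$ plus a computable function of $r$. The
algorithm would therefore make the perfect code problem fixed-parameter
tractable.

Finally, let the partition vary with time. Statement (A) still holds: use
the partition of Proposition~\ref{prop:enc}(i) at time zero and $\dec$
afterwards, which by Lemma~\ref{lem:os} leaves the trajectory unchanged.
Statement (B) holds for the first partition of the sequence, because
Proposition~\ref{prop:enc}(ii) does not depend on what happens later. Both
reductions therefore apply unchanged.\qed

\end{document}
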